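# How Discounting Determines the Complexity of Guiding a Present-Biased Agent at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal wants to edit as few arcs of a task graph as possible so that a present-biased agent completes prescribed tasks. Belova, Dementiev, Ignatiev and Sagunov (2026) solved this problem in pseudo-polynomial time on graphs of bounded treewidth, for a naive agent who discounts all future steps by the same factor.

We treat naive and sophisticated agents with any efficiently computable, nonincreasing, supermultiplicative discount function. The agent accepts a recommendation that is within $\varepsilon$ of his best option. Let $N$ be, roughly, the product of the graph size, the largest input number and $1/\varepsilon$. We give an algorithm with running time $N^{O(\mathrm{tw}\cdot\kappa)}$, where $\kappa$ is read off the Hankel matrix of the discount function at precision polynomial in $N$. It is the numerical rank for a sophisticated agent, and the number of distinguishable row directions for a naive one. Under the Exponential Time Hypothesis (ETH) this is optimal, up to a constant factor in the exponent and a polynomial change of precision.

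Two dichotomies follow under ETH. Time polynomial in $N$ at every fixed treewidth is possible for a sophisticated agent exactly when his discount function satisfies a linear recurrence. For a naive agent it is possible exactly when his one-step discount factors are eventually periodic. With hyperbolic discounting, guiding a sophisticated agent takes time $N^{\Theta(\log^2N)}$ at every fixed treewidth of at least 3, again under ETH, while guiding a naive agent is strongly NP-hard at treewidth 2.

## 1 Introduction

Kleinberg and Oren (2014) describe a project as an acyclic graph of tasks, traversed by an agent who gives too much weight to his next step. Belova et al. (2024) added a principal who edits the graph to make the agent perform certain tasks. Her problem is hard in general. Belova et al. (2026) showed that it can be solved in time $|L|^{O(\mathrm{tw})}m^{O(1)}$, where $\mathrm{tw}$ is the treewidth, $m$ is the number of arcs, and $L$ is the set of costs of paths to the goal.

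That theorem concerns one behavioral model, in which the future of a vertex is described by a single distance. We ask for which agents a simple project structure makes guidance tractable, and how expensive guidance is for the others.

**Problem Setting.** An instance has a directed acyclic graph $G$, possibly with parallel arcs, and a set $A$ of addable arcs such that $G+A$ is acyclic. It also has arc costs $w(e)\in\mathbb N_0$, a start $s$, a goal $t\ne s$ without outgoing arcs, a reward $r\in\mathbb N_0$, and critical arcs $T\subseteq E(G)$. An *edit* deletes an arc of $G$ or adds an arc of $A$. We write $n$, $m$, $W$ and $\mathrm{tw}$ for the number of vertices, number of arcs, largest cost and undirected treewidth of $G+A$.

Throughout, a *discount function* is a fixed sequence of positive rationals $\delta_i$, computable in time polynomial in $i$, such that
$$1=\delta_0\ge\delta_1\ge\delta_2\ge\cdots\qquad\text{and}\qquad\delta_{i+j}\ge\delta_i\delta_j .$$
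The last condition expresses present bias: a delay matters most when it starts now. Only the lower bounds use it. Hidden constants may depend on $\delta$.

A path $e_0\dots e_{h-1}$ to $t$ has the *stream* $x=(w(e_0),\dots,w(e_{h-1}),-r)$. Viewed $i$ steps before it starts, a stream costs
$$f_i(x)=\sum_{j\ge0}\delta_{i+j}x_j .$$

At each vertex other than $t$, a *strategy* chooses an *option*, which is either an outgoing arc or quitting. Quitting has value $0$. An arc $e=uv$ has value $w(e)+\Phi_1(v)$, and smaller values are better. The *profile* $\Phi(v)=(\Phi_0(v),\Phi_1(v),\dots)$ depends on the type of agent.

- A **naive** agent expects to follow whichever plan he now likes best. Here $\Phi_i(v)$ is the minimum of $f_i$ over the streams of all $v$–$t$ paths, or $\infty$ if there is no such path.
- A **sophisticated** agent foresees his choices. Here $\Phi_i(v)=f_i(x)$, where $x$ is the stream that the strategy produces from $v$. The entry $-r$ is omitted if the strategy quits on the way.

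For $\delta=(1,\beta,\beta,\dots)$ these are, up to tie-breaking, the agents of Kleinberg and Oren (2014) and of Kleinberg, Oren and Raghavan (2016).

A strategy is *$\varepsilon$-optimal* if at every vertex the value of its choice exceeds the best value by at most $\varepsilon$. A set of edits *$\varepsilon$-guides* the agent if some $\varepsilon$-optimal strategy in the edited graph leads from $s$ to $t$ through all of $T$. Let $\mathrm{OPT}$ be the least size of a $0$-guiding set, or $\infty$ if none exists.

> **$\varepsilon$-$T$-path-Editing**
>
> **Input:** An instance as above and a tolerance $\varepsilon\in\{1,\frac12,\frac13,\dots\}$.
>
> **Task:** Find an $\varepsilon$-guiding set of at most $\mathrm{OPT}$ edits, or correctly report that $\mathrm{OPT}=\infty$.

We measure running time in terms of
$$N=(n+m)(W+r+1)/\varepsilon .$$
The number of edits is not approximated, and $N$ is polynomial for polynomially bounded numbers and inverse-polynomial tolerance. If $\delta$ is eventually constant, all values are multiples of one fixed rational, so a small constant tolerance gives the exact problem with ties resolved in the principal's favor.

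**Problem Motivation.** Quasi-hyperbolic discounting (Laibson, 1997) is widely used as a convenient substitute for hyperbolic discounting (Mazur, 1987). Mixtures of two exponentials are another established model (McClure et al., 2007). Each can be combined with naivety or sophistication (O'Donoghue and Rabin, 1999). A designer who fits one of these models to data needs to know whether she can still compute an intervention.

**Model Example.** Let $\delta_i=1/(1+i)$ and $r=100$. Two arcs of cost zero lead from $s$ through $a$ to $v$. From $v$, three paths of two arcs lead to $t$. Omitting the reward, which is common to them, their costs are as follows.

| Path | Arc costs | Seen from $s$ | Seen from $a$ | Seen from $v$ |
|---|---|---|---|---|
| $P_1$ | $12,\ 0$ | **4** | 6 | 12 |
| $P_2$ | $5,\ 10$ | 4.17 | **5.83** | 10 |
| $P_3$ | $0,\ 19$ | 4.75 | 6.33 | **9.5** |

A naive agent plans $P_1$, then plans $P_2$, and finally takes $P_3$. Three different paths determine three entries of $\Phi(v)$, and the principal can change each entry separately. A sophisticated agent anticipates $P_3$ throughout, so his whole profile is a linear image of one stream.

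**Why the Hankel Matrix Matters.** The functionals $f_i$ are the rows of the Hankel matrix $H_R=(\delta_{i+j})_{0\le i,j<R}$. The example suggests that linear independence of rows matters for a sophisticated agent, while for a naive agent it is enough that two rows are not proportional.

**Definition 1.** The *numerical rank* $\rho(R)$ is the largest $k$ such that $H_R$ has an invertible $k\times k$ submatrix whose inverse has all entries in $[-R,R]$.

Two rows of $H_R$ are *separated* if they contain a $2\times2$ minor of absolute value at least $1/R$. The *numerical index* $\iota(R)$ is the largest number of pairwise separated rows.

We put $\kappa=\rho$ for a sophisticated agent and $\kappa=\iota$ for a naive agent. Both functions are positive and nondecreasing.

**Complexity Assumption.** ETH (Impagliazzo and Paturi, 2001) states that, for some $\lambda>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\lambda\nu})$. For treewidth and parameterized complexity, see Cygan et al. (2015).

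**Our Contribution.** The main result is a pair of bounds governed by the same quantity.

**Theorem 1.** *For every discount function and either type of agent, $\varepsilon$-$T$-path-Editing can be solved in time $N^{O(\mathrm{tw}\cdot\kappa(N^{10}))}$.*

**Theorem 2.** *Assume ETH. For every discount function and either type of agent there is $c>0$ with the following property. For every integer $\tau\ge3$ with $\tau\cdot\sup_R\kappa(R)\ge1/c$, no algorithm solves $\varepsilon$-$T$-path-Editing on graphs of treewidth at most $\tau$ in time*
$$O\big(N^{\,c\,\tau\,\kappa(\lfloor N^c\rfloor)}\big).$$
*This holds already for $A=\emptyset$, $|T|=1$ and $\varepsilon=1$. It also holds for computing $\mathrm{OPT}$ on these instances.*

**Corollary 1.** *Assume ETH. Then $\varepsilon$-$T$-path-Editing can be solved in time polynomial in $N$ for every fixed treewidth*

- *for a sophisticated agent if and only if $\delta$ satisfies a linear recurrence with constant coefficients;*
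- *for a naive agent if and only if the sequence $\delta_{i+1}/\delta_i$ is eventually periodic.*

*In all other cases, time polynomial in $N$ is impossible already at treewidth 3.*

For the standard models we obtain the following complexities. All parameters are fixed rationals, with $0<\beta\le1$, $0<\theta<\gamma\le1$, $0<\omega<1$ and $\alpha>0$.

| $\delta_i$ for $i\ge1$ | Sophisticated | Naive |
|---|---|---|
| Quasi-hyperbolic: $\beta\gamma^i$ | $N^{\Theta(\mathrm{tw})}$ | $N^{\Theta(\mathrm{tw})}$ |
| Double exponential: $\omega\gamma^i+(1-\omega)\theta^i$ | $N^{\Theta(\mathrm{tw})}$ | $N^{\Theta(\mathrm{tw}\log N)}$ |
| Hyperbolic: $1/(1+\alpha i)$ | $N^{\Theta(\mathrm{tw}\log^2N)}$ | strongly NP-hard for $\mathrm{tw}=2$ |

The lower bounds on exponents assume ETH. Those of order $\mathrm{tw}$ hold for every sufficiently large fixed treewidth, and the other two for every fixed treewidth of at least 3. As a by-product, we answer the concluding question of Belova et al. (2026) negatively unless $\mathsf{FPT}=\mathsf{W}[1]$ (Corollary 3).

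**Related Work.** The closest work is Belova et al. (2026). We take from it the plan of guessing continuation values on a tree decomposition, and the device of $T$-avoiding arcs. In the Kleinberg–Oren model, Tang et al. (2017), Albers and Kraft (2016), and Fomin and Strømme (2020) proved hardness of motivating an agent by deletions. Yu and Ho (2022) study environment design for biased agents in Markov decision processes. Akagi, Kim and Kurashima (2025) treat more general discounting for progress-based tasks. We know of no earlier classification of the guiding problem by discount function.

Like the reductions of Belova et al. (2024), our reduction for naive agents makes the principal cut all cheap paths. For related work on length-bounded cuts, see Dvořák and Knop (2018) and Bentert, Heeger and Knop (2022). Relaxing incentives while competing with the exact optimum is familiar from contract design (Dütting, Roughgarden and Talgam-Cohen, 2021).

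Hankel rank is the classical measure of state dimension for linear systems (Ho and Kalman, 1966). Lemma 1(a) below is the maximum-volume principle of Goreinov and Tyrtyshnikov (2001). Low numerical rank of positive semidefinite Hankel matrices was established by Beckermann and Townsend (2017). We reprove the estimates we need in our normalization.

## 2 Algorithm on Bounded Treewidth Graphs

In this section we prove Theorem 1. We first show that a few rows of the Hankel matrix approximately determine all the others.

**Lemma 1.** *Let $2\le n\le R$. One can compute a set $I$ of $k$ rows of $H_n$ and coefficients $c_{il}\in[-1,1]$ such that*
$$\Big|\delta_{i+j}-\sum_{l\in I}c_{il}\,\delta_{l+j}\Big|\le\frac1R\qquad(0\le i,j<n),$$
*in time $n^{O(k)}R^{O(1)}$, with either of the following guarantees.*

*(a) $k\le\rho(R)$.*

*(b) $k\le\iota(R^2)$, and each $i$ has exactly one nonzero coefficient $c_{i,\pi(i)}$, which is positive.*

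*Proof.* (a) Let $\Delta_k$ be the largest absolute value of a $k\times k$ minor of $H_n$, with $\Delta_0=1$ and $\Delta_{n+1}=0$. By exhaustive search, find the least $k$ with $\Delta_{k+1}\le\Delta_k/R$. Since $\Delta_1=1$, we have $k\ge1$, and minimality gives $\Delta_k>\Delta_{k-1}/R>0$.

Let $F=H_n[I,J]$ attain $\Delta_k$. By Cramer's rule, the entries of $F^{-1}$ have absolute value at most $\Delta_{k-1}/\Delta_k<R$. Hence $k\le\rho(R)$.

Put $(c_{il})_{l\in I}=H_n[i,J]F^{-1}$. Each coefficient is zero or, up to sign, a $k\times k$ minor divided by $\det F$, so it lies in $[-1,1]$. The error at $(i,j)$ is zero if $i\in I$ or $j\in J$. Otherwise it is a Schur complement, and its absolute value is at most $\Delta_{k+1}/\Delta_k\le1/R$.

(b) Scan the rows in increasing order, starting with $I=\emptyset$. If for some $l\in I$ all $2\times2$ minors in rows $l,i$ have absolute value below $R^{-2}$, put $\pi(i)=l$. Otherwise add $i$ to $I$ and put $\pi(i)=i$. Then $|I|\le\iota(R^2)$.

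For $l=\pi(i)$ take $c_{il}=\delta_i/\delta_l\in(0,1]$. The minor in columns $0,j$ bounds $|\delta_{i+j}-c_{il}\delta_{l+j}|$ by $R^{-2}/\delta_l$. This error is also at most $\delta_l$, because both terms lie in $[0,\delta_l]$. Multiplying the two bounds shows that it is at most $1/R$. ∎

We may assume $m\ge1$, so $N\ge3$. Apply Lemma 1 with $R=N^5$, using (a) for a sophisticated agent and (b) for a naive one. Then $k\le\kappa(N^{10})$. Put $\eta=\varepsilon/(8n)$.

**Lemma 2.** *One can list, in time $N^{O(k)}$, a set $Y\subset\mathbb Q^n$ such that every finite profile $\Phi(v)$, in every edited graph and under every strategy, has some $y\in Y$ with $|y_i-\Phi_i(v)|\le\eta$ for all $i<n$. For a naive agent, a $v$–$t$ path that minimizes $f_{\pi(i)}$ also minimizes $f_i$ up to an error of $\eta$.*

*Proof.* A stream $x$ has at most $n$ entries and $\|x\|_1\le nW+r\le\varepsilon N$. Therefore
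$$\Big|f_i(x)-\sum_{l\in I}c_{il}f_l(x)\Big|\le\frac{\varepsilon}{N^4}\le\frac\eta2 .\tag{1}$$
It follows that $|\Phi_i(v)-\sum_lc_{il}\Phi_l(v)|\le\eta/2$. For a sophisticated agent this is (1) itself. For a naive agent the sum has one term with a positive coefficient, so we may take minima over paths. Combining the two inequalities gives the last claim of the lemma.

Let $Y$ consist of the vectors $(\sum_lc_{il}z_l)_{i<n}$ in which every $z_l$ is a multiple of $\eta/n$ with $|z_l|\le\varepsilon N+\eta$. Each $z_l$ has $O(Nn^2)$ possible values. Rounding each $\Phi_l(v)$ to the nearest one adds an error of at most $k\eta/(2n)\le\eta/2$. ∎

*Proof of Theorem 1.* Fix a topological numbering $\mathrm{pos}:V(G)\to\{0,\dots,n-1\}$ of $G+A$. The tail $z$ of every critical arc must satisfy $\mathrm{pos}(s)\le\mathrm{pos}(z)<\mathrm{pos}(t)$, since otherwise $\mathrm{OPT}=\infty$.

Call an arc $uv$ *$T$-avoiding* if some critical arc different from it has a tail $z$ with $\mathrm{pos}(u)\le\mathrm{pos}(z)<\mathrm{pos}(v)$. For each such $z$, exactly one arc of an $s$–$t$ path satisfies these inequalities. So the path contains $T$ if and only if it has no $T$-avoiding arc.

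**Labels.** The label of a vertex $u$ contains a vector $y(u)\in Y$ and a bit saying whether $u$ is *marked*. For a naive agent we also allow $y(u)=(\infty,\dots,\infty)$. For an arc $e=uv$ and $i\le n-2$, write
$$y_i(e)=\delta_iw(e)+y_{i+1}(v).$$
The *estimate* of the option $e$ is $y_0(e)$, and the estimate of quitting is $0$.

If $u\ne t$, its label also contains an option $\sigma(u)$ and a number $\zeta(u)$, which is either $0$ or of the form $w(e)+y_1$ for an arc $e$ and $y\in Y$. If moreover the agent is naive and $y(u)$ is finite, the label contains an outgoing *witness* arc $a_l(u)$ for every $l\in I$. There are $N^{O(k)}$ possible labels per vertex.

**Constraints.** We choose labels and a set of *present* arcs, minimizing the number of edits subject to the following conditions for all $u\neq t$.

- **(C1)** $|y_i(t)+\delta_ir|\le\eta$ for all $i<n$.
- **(C2, sophisticated)** If $\sigma(u)$ is quitting, then $|y_i(u)|\le\eta$ for all $i<n$. If $\sigma(u)=e$, then $|y_i(u)-y_i(e)|\le3\eta$ for all $i\le n-2$.
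- **(C2, naive)** For all $i\le n-2$, every present arc $e$ leaving $u$ satisfies $y_i(u)\le y_i(e)+3\eta$. If $y(u)$ is finite, the witnesses are present and $y_i(u)\ge y_i(a_{\pi(i)}(u))-3\eta$ for all $i\le n-2$.
- **(C3)** If $\sigma(u)$ is an arc, it is present. The estimate of $\sigma(u)$ equals $\zeta(u)$, and $\zeta(u)$ is at most $2\eta$ plus the estimate of any other available option.
- **(C4)** The vertex $s$ is marked. If $u$ is marked, then $\sigma(u)$ is an arc that is not $T$-avoiding and has a marked head.

These conditions split into requirements that each involve one label, or the presence of one arc and the labels of its two ends. Minimizing over the presence of an arc gives a cost in $\{0,1,\infty\}$ for each pair of end labels. Standard dynamic programming over a tree decomposition minimizes the sum of these costs in time $N^{O(k\cdot\mathrm{tw})}$. If the minimum is infinite, we report $\mathrm{OPT}=\infty$.

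**The minimum is at most OPT.** Take an optimal edited graph and a $0$-optimal strategy $\sigma$ leading through $T$. Mark its path from $s$, and round all profiles using Lemma 2. Conditions (C1), (C3) and (C4) hold.

True profiles satisfy
$$\Phi_i(u)=\delta_iw(e)+\Phi_{i+1}(v),\tag{2}$$
where $e=uv$ is $\sigma(u)$ for a sophisticated agent who does not quit, and minimizes the right side for a naive agent. This gives all of (C2) except the witness condition.

Let $a_l(u)$ be the first arc $e=uv$ of a path minimizing $f_l$. If $\pi(i)=l$, Lemma 2 gives $\delta_iw(e)+\Phi_{i+1}(v)\le\Phi_i(u)+\eta$. Rounding adds at most $2\eta$, as required.

**Every solution $\varepsilon$-guides the agent.** Let $\Phi$ denote the true profiles for the present arcs and the strategy $\sigma$. We claim that $y(v)$ is finite exactly when $\Phi(v)$ is, and that in this case
$$|y_i(v)-\Phi_i(v)|\le3\eta\,(n-\mathrm{pos}(v))\qquad\text{for all }i\le\mathrm{pos}(v).$$

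We use backward induction. The claim is immediate at $t$ and where a sophisticated agent quits. Elsewhere, (C2) says that $y$ satisfies (2) up to $3\eta$. For a naive agent, the witnesses ensure that $y_i(u)$ is within $3\eta$ of the minimum over present arcs, and infinite if that minimum is. Since $i\le\mathrm{pos}(u)$ implies $i+1\le\mathrm{pos}(v)$ for every arc $uv$, the induction hypothesis applies to the right side.

Thus each finite estimate is within $3\eta(n-1)$ of the true value. By (C3), each choice of $\sigma$ loses at most $2\eta+6\eta(n-1)\le\varepsilon$. By (C4), the strategy leads from $s$ to $t$ through $T$. ∎

**Remark.** The algorithm also serves agents with no tolerance, if the principal can afford a margin. Replace $2\eta$ by $2\eta-2\varepsilon$ in (C3). The same proof then yields edits under which every choice beats all alternatives by $\varepsilon$. It uses no more edits than the best solution in which every choice wins by $2\varepsilon$.

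## 3 Discount Landscape

We now evaluate $\rho$ and $\iota$ and derive the consequences of Theorems 1 and 2.

*Proof of Corollary 1.* If $\kappa$ is bounded, Theorem 1 gives polynomial time for every fixed treewidth. If it is unbounded, Theorem 2 excludes polynomial time at treewidth 3.

Any fixed invertible submatrix of the infinite Hankel matrix meets the condition in Definition 1 for large $R$. So $\rho$ is bounded exactly when that matrix has finite rank. Finite rank makes some row a linear combination of earlier rows, which is a linear recurrence. Conversely, a recurrence expresses all rows through finitely many.

Similarly, $\iota$ is bounded exactly when the infinite matrix has finitely many rows up to scaling. Up to scaling, row $i$ carries the same information as the sequence $(\delta_{j+1}/\delta_j)_{j\ge i}$. A sequence has finitely many distinct tails exactly when it is eventually periodic. ∎

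Call $\delta$ a *mixture of exponentials* if $\delta_i=\int e^{-zi}\,d\mu(z)$ for a probability measure $\mu$ on $[0,\infty)$. Mixtures satisfy $\delta_{i+j}\ge\delta_i\delta_j$ by Chebyshev's integral inequality. Hyperbolic discounting is a mixture, since $1/(1+\alpha i)=\int_0^\infty e^{-\alpha iz}e^{-z}\,dz$.

**Lemma 3.**

*(a) For quasi-hyperbolic discounting, $\rho(R)\le2$ and $\iota(R)\le2$.*

*(b) For double exponential discounting, $\rho(R)\le2$ and $\iota(R)=\Theta(\log R)$.*

*(c) For every mixture of exponentials, $\rho(R)=O(\log^2R)$.*

*(d) For hyperbolic discounting, $\rho(R)=\Theta(\log^2R)$, and the first $\Omega(R^{1/4})$ rows of $H_R$ are pairwise separated.*

*Proof.* (a) All rows except row $0$ are proportional.

(b) The matrix has rank at most two. Its minor in rows $i<l$ and columns $j<j'$ equals
$$\omega(1-\omega)(\gamma^l\theta^i-\gamma^i\theta^l)(\gamma^{j'}\theta^j-\gamma^j\theta^{j'})\le\theta^i .$$
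Hence all but the last of a set of pairwise separated rows satisfy $\theta^i\ge1/R$. In columns $0,1$ the minor is at least $\omega(1-\omega)(\gamma-\theta)^2\theta^{2l}$, so the first $\Omega(\log R)$ rows are pairwise separated.

(c) Let $i_0$ be a power of two and $i_0/2\le i<i_0$. Then
$$e^{-zi}=\sum_{d\ge0}\Big(1-\frac i{i_0}\Big)^d\,e^{-zi_0}\frac{(zi_0)^d}{d!}.$$
The terms with $d\ge E$ sum to at most $2^{-E}$. Multiply by $e^{-zj}$ and integrate. This shows that each dyadic block of rows is entrywise within $2^{-E}$ of a matrix of rank at most $E$. So $H_R$ is entrywise within $2^{-E}$ of a matrix $H'$ of rank at most $1+E\lceil\log_2R\rceil$.

Take the least $E$ with $2^E>R^3$. A submatrix as in Definition 1 has an inverse of spectral norm at most $R^2$. Passing to $H'$ changes it by less than $R^{-2}$ in spectral norm, so it stays invertible. Hence $\rho(R)\le\operatorname{rank}H'=O(\log^2R)$.

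(d) The minor in rows $i<l$ and columns $0,1$ is
$$\alpha^2(l-i)\,\delta_i\delta_{i+1}\delta_l\delta_{l+1}\ge\alpha^2\delta_{l+1}^4,$$
which proves the second claim. By (c), it remains to bound $\rho$ from below.

Put $a_i=i+1/(2\alpha)$, so that $\delta_{i+j}=1/(\alpha(a_i+a_j))$. Let $\chi=4\pi^2/\ln R$. Choose a set $I$ of integers in $[R^{1/4},R^{1/2}]$ greedily, so that consecutive numbers $a_i$ with $i\in I$ have ratio at least $e^\chi$. For large $R$ these ratios are at most $e^\chi+R^{-1/4}\le e^{2\chi}$. Thus $|I|=\Omega(\log^2R)$.

By the inversion formula for Cauchy matrices (Schechter, 1959), entry $(i,l)$ of $H_R[I,I]^{-1}$ has absolute value
$$\frac{4\alpha\,a_ia_l}{a_i+a_l}\,P_iP_l,\qquad\text{where}\quad P_i=\prod_{j\in I\setminus\{i\}}\frac{a_i+a_j}{|a_i-a_j|}.$$
The spacing of $I$ gives
$$\ln P_i\le2\sum_{d\ge1}\ln\frac{1+e^{-d\chi}}{1-e^{-d\chi}}=\sum_{u\text{ odd}}\frac4{u(e^{u\chi}-1)}\le\frac4\chi\cdot\frac{\pi^2}8=\frac{\ln R}8 .$$
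All entries of the inverse are therefore $O(R^{3/4})$, and so at most $R$ for large $R$. ∎

Together with Theorems 1 and 2, this proves the five running-time entries of the table. Part (c) also gives time $N^{O(\mathrm{tw}\log^2N)}$ for every sophisticated agent whose discount function is a mixture of exponentials.

## 4 Hardness of $\varepsilon$-$T$-path-Editing

Both reductions use *hub* vertices whose profiles store many numbers that the principal sets independently. Each hub adds only one to the treewidth.

We reduce from a constraint satisfaction problem (CSP) with $g$ variables over $\{0,\dots,D-1\}$, where $D\ge2$, and $M$ constraints. Each constraint has at most three variables and a nonempty list of allowed tuples. Every variable occurs in some constraint, so $g\le3M$.

An instance with $A=\emptyset$, $|T|=1$ and $\varepsilon=1$, together with a budget $K$, *encodes* the CSP if the following two statements hold.

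- If the CSP is satisfiable, then after some set of at most $K$ deletions, every $0$-optimal strategy leads from $s$ to $t$ through $T$.
- If some set of at most $K$ deletions $1$-guides the agent, then the CSP is satisfiable.

Solving $\varepsilon$-$T$-path-Editing on such an instance decides the CSP, and so does computing $\mathrm{OPT}$.

A *link of multiplicity $\mu$* consists of $\mu$ internally disjoint copies of a path. Destroying it takes $\mu$ deletions. A link of multiplicity $K+1$ is *permanent*. Throughout this section,
$$R\ge R_0=\max\{5,\lceil1/\delta_4\rceil\}.$$

### Naive agents

Call a nonempty set $I\subseteq\{4,\dots,R-1\}$ *usable for a naive agent* if its rows are pairwise separated in $H_R$ and $\delta_i\ge1/R$ for all $i\in I$.

**Lemma 4.** *Given a usable set $I$ and a CSP with $g\le q|I|$, one can construct an instance for a naive agent that encodes the CSP. Both $N$ and the construction time are $(RDM)^{O(1)}$. The graph is simple, its paths have at most $R+\max I$ arcs, and its treewidth is at most $q+2$. If $q=1$, the treewidth is at most 2.*

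*Proof.* Let $h$ be the number of indices $j<R$ with $\delta_j\ge1/R$, so $5\le h\le R$. For $i\in I$ we have $\delta_{i+h}\ge\delta_i\delta_{h-1}\delta_1\ge R^{-3}$. A $2\times2$ minor that uses row or column $j$ has absolute value at most $\delta_j$. Hence the rows of $I$ are already separated within the first $h$ columns.

**A preferred path for each row.** Let $v_i=(\delta_i,\dots,\delta_{i+h-1})$, whose Euclidean norm is at most $\sqrt R$. For distinct $i,l\in I$, let $\varphi$ be the angle between $v_i$ and $v_l$. Lagrange's identity gives $\|v_i\|\|v_l\|\sin\varphi\ge1/R$, and so
$$\|v_i\|(1-\cos\varphi)\ge\tfrac12\|v_i\|\sin^2\varphi\ge\frac1{2R^4}.$$
Put $S=2R^4(10D+R)$ and $x^i=\lfloor S(\mathbf 1-v_i/\|v_i\|)\rfloor\in\{0,\dots,S\}^h$. Then
$$f_i(x^l)-f_i(x^i)\ge S\|v_i\|(1-\cos\varphi)-R\ge10D\qquad(l\ne i).\tag{3}$$

Set $r=R^3(RS+10D^4)$ and $b_i=f_i(x^i)-\delta_{i+h}r$. Then $b_i\le-10D^4$.

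**Construction.** The only critical arc is $st$, with cost $\lfloor\delta_1r\rfloor-1$. Its value $V$ lies in $(-2,-1]$.

Assign to each variable $\xi$ its own pair $(u,i)$, where $u$ is one of at most $q$ hubs and $i\in I$. For each constraint $C$, create a vertex $z_C$ and number the allowed tuples $0,\dots,n_C-1$. Put $E_C=Dn_C-1$. For $\xi\in C$, define $P_{C\xi}$ on $\{0,\dots,E_C\}$ by setting $P_{C\xi}(Do+a)=0$ if tuple $o$ gives $\xi$ the value $a$, and $1$ otherwise. The budget is
$$K=\sum_C\sum_{\xi\in C}\big(E_C-P_{C\xi}(E_C)\big).$$

Add the following links. In each case $(u,i)$ is the pair assigned to $\xi$.

1. *Value links.* For each $\xi$ and $0\le a<D$, add a link from $u$ to $t$ with costs $x^i$, increased by $\lceil10a/\delta_i\rceil$ on the first arc. It is permanent if $a=D-1$. Otherwise its multiplicity is the number of constraints containing $\xi$.
2. *Tuple links.* For each $C$ and $0\le o<n_C$, add a link from $s$ to $z_C$ with costs $(10Do,0)$. It is permanent if $o=n_C-1$. Otherwise its multiplicity is $D$ times the number of variables of $C$.
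3. *Test links.* For each $C$, $\xi\in C$ and $1\le d\le E_C$, add a link with $i-2$ arcs from $z_C$ to $u$. Its multiplicity is $1+P_{C\xi}(d-1)-P_{C\xi}(d)\in\{0,1,2\}$. Its first arc costs $\lceil(V-b_i-10d+5)/\delta_2\rceil\ge0$, and its other arcs cost zero.

Removing $s$ and the hubs leaves a forest, so the treewidth is at most $q+2$. For $q=1$, the graph is obtained from a subgraph of a union of triangles on the edge $su$ by duplicating and subdividing edges, so its treewidth is at most 2. The bounds on size and path length are immediate.

**Correctness.** Consider at most $K$ deletions. Let $a_\xi$ be the least index of a surviving value link of $\xi$, and $o_C$ the least index of a surviving tuple link of $C$.

A path from $s$ through a test link of $(C,\xi)$ reaches the hub after exactly $i$ arcs. Viewed with this delay, value link $a$ of $\xi$ has cost in $[b_i+10a,\ b_i+10a+1)$, including the reward. By (3), the value links of other variables at this hub cost at least $b_i+10D$, so they are never better. Therefore the best path from $s$ through a surviving test link $d$ has perceived cost $f_0$ in
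$$V+10(Do_C+a_\xi-d)+5+[0,2).$$
This is at least $V+5$ if $d\le Do_C+a_\xi$, and less than $V-3$ otherwise.

So the arc $st$ can be $1$-optimal only if all test links with $d>Do_C+a_\xi$ are destroyed, and in that case it is the unique best option. The multiplicities of these test links telescope. Together with the value and tuple links of smaller index, their total multiplicity is
$$\sum_C\sum_{\xi\in C}\Big[a_\xi+Do_C+(E_C-Do_C-a_\xi)+P_{C\xi}(Do_C+a_\xi)-P_{C\xi}(E_C)\Big]=K+\sum_C\sum_{\xi\in C}P_{C\xi}(Do_C+a_\xi).$$
This is at most $K$ exactly when every tuple $o_C$ agrees with the values $a_\xi$. Hence a $1$-guiding set within the budget gives a satisfying assignment. Conversely, given a satisfying assignment, destroy exactly these links with one deletion per copy. ∎

### Sophisticated agents

Now let $h$ be the number of indices $j<R$ with $\delta_j\ge R^{-2}$. Call a nonempty set $I\subseteq\{1,\dots,h-1\}$ *usable for a sophisticated agent* if the matrix $(\delta_{i+j})_{i\in I,\,j<h}$ has a right inverse $Q$ with entries in $[-R,R]$. Such a $Q$ can be found by linear programming.

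**Lemma 5.** *Given a usable set $I$ and a CSP with $2g\le q|I|$, one can construct an instance for a sophisticated agent that encodes the CSP and has treewidth at most $q+2$. Both $N$ and the construction time are $(RDM)^{O(1)}$.*

*Proof.* For $i\in I$ we have $\delta_{i+h}\ge\delta_i\delta_{h-1}\delta_1\ge R^{-5}$.

Take $\lceil2g/|I|\rceil\le q$ hubs. A *register* is a pair $(u,i)$ of a hub and a row of $I$. There are $\Gamma\le2g+R$ registers, and we give each variable two of its own. If a tuple gives $\xi$ the value $a$, it *demands* level $a$ from the first register of $\xi$ and level $D-1-a$ from the second. It demands level $0$ from all registers that do not belong to its variables.

Put
$$U=10\Gamma R,\qquad X=R^2DU,\qquad\Lambda=2\Gamma RX+MD^3,\qquad Z=2R^6X,\qquad r=2RZ .$$
Let $b_i=X\sum_{j<h}\delta_{i+j}$, and define
$$B=\sum_{(u,i)}b_i+Ug(D-1),\qquad K=\lfloor\Lambda(B+U/2)\rfloor .$$

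**Hub paths.** Each hub $u$ starts a sequence $u=u_0,\dots,u_h=t$. Join $u_j$ to $u_{j+1}$ by $K+1$ parallel arcs of cost $2X$, and by
$$\mu_j=\Big\lceil\Lambda\sum_{i\in I}\delta_{i+j}\Big\rceil\le\Lambda|I|$$
parallel arcs of each cost $0,\dots,2X-1$.

**The route.** Let $v_0=s$. For each allowed tuple $o$ of the $k$-th constraint, add arcs $v_{k-1}\to v_{k,o}\to v_k$ of cost zero. Join $v_M$ to $t$ by a path of $2R$ arcs. Its last arc costs $Z$ and is the only critical arc. Its other arcs cost zero.

With $d$ arcs remaining, following the route has value
$$V_d=\delta_{d-1}Z-\delta_dr<0,$$
where the inequality holds because $\delta_d\ge\delta_{d-1}/R$.

**Tests.** From each $v_{k,o}$ and for each register $(u,i)$, add a permanent link with $i$ arcs to $u$. Let $a$ be the level that $o$ demands from this register, and let $d>i+h$ be the number of route arcs after $v_{k,o}$. The first arc of the link has the unique integer cost $w_0$ with
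$$w_0+b_i+Ua-\delta_{i+h}r\in(V_d,\ V_d+1].$$
Its other arcs cost zero. We have $w_0\ge0$, because
$$V_d+\delta_{i+h}r=\delta_{d-1}Z+(\delta_{i+h}-\delta_d)r\ge\delta_{i+h}Z\ge2RX\ge b_i+Ua .$$

Removing the hubs leaves the route with pendant paths, a graph of treewidth at most 2. All costs and multiplicities are polynomial in $RDM$.

**Behavior off the route.** Consider at most $K$ deletions and a $1$-optimal strategy. From a vertex on a hub path, or inside an intact copy of a test link, every path to $t$ has perceived cost at most $2RX-R^{-5}r<-1$. By backward induction, the strategy does not quit at these vertices.

Let $x^u$ be the vector of the $h$ costs that the strategy pays from hub $u$. At $v_{k,o}$, entering an intact copy of the test of $(u,i)$ then has value in
$$V_d+\big(f_i(x^u)-b_i-Ua\big)+(0,1].\tag{4}$$

**A satisfying assignment gives a solution.** Let $a^u\in\{0,\dots,D-1\}^I$ be the levels that the assignment gives to the registers of $u$, with level $0$ for unused registers. Put $x^u=\lceil X\mathbf 1+UQa^u\rceil\in\{0,\dots,2X\}^h$. Then
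$$b_i+Ua^u_i\le f_i(x^u)\le b_i+Ua^u_i+R .$$

At position $j$ of each hub path, delete all arcs cheaper than $x^u_j$. Also delete the arc entering $v_{k,o}$ whenever $o$ disagrees with the assignment. The number of deletions is at most
$$\Lambda\sum_{(u,i)}f_i(x^u)+2\Gamma RX+MD^3\le\Lambda(B+\Gamma R+1),$$
and hence at most $K$.

Every $0$-optimal strategy pays exactly $x^u$ from $u$. By (4) and backward induction along the remaining route, continuing is strictly better than taking a test or quitting.

**A solution gives a satisfying assignment.** Suppose that, after at most $K$ deletions, a $1$-optimal strategy leads through $T$. It passes one tuple of each constraint. By (4), we have $f_i(x^u)\ge b_i+Ua-2$ for every level $a$ that a passed tuple demands from $(u,i)$.

The largest demands on the two registers of a variable sum to at least $D-1$. They sum to at least $D$ if two passed tuples disagree on that variable. So any disagreement implies
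$$\sum_{(u,i)}f_i(x^u)\ge B+U-2\Gamma .$$

All arcs at one position of a hub path have the same continuation. By $1$-optimality, those of cost at most $x^u_j-2$ have been deleted. A disagreement would therefore require at least
$$\sum_{u,j}\mu_j(x^u_j-1)\ge\Lambda\sum_{(u,i)}f_i(x^u)-\Lambda\Gamma R\ge\Lambda(B+U-3\Gamma R)>K$$
deletions. Hence the passed tuples agree and form a satisfying assignment. ∎

### Consequences

*Proof of Theorem 2.* We first find large usable sets.

For a naive agent with $\iota(R)\ge5$, remove rows $0,\dots,3$ from a largest separated set. The remaining rows have $\delta_i\ge1/R$, by the bound on minors in the proof of Lemma 4. If $\iota(R)<5$, take $\{4\}$. In both cases we get at least $\iota(R)/5$ rows.

For a sophisticated agent with $\rho(R)\ge2$, let $F$ be a largest submatrix as in Definition 1. The diagonal entries of $FF^{-1}$ and $F^{-1}F$ show that $1\le R^2\delta_j$ for each of its row and column indices $j$. So its rows other than row $0$ form a usable set. If $\rho(R)=1$, take $\{1\}$. In both cases we get at least $\rho(R)/2$ rows.

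Put $q=\tau-2\ge\tau/3$. Lemmas 4 and 5 thus apply, with treewidth at most $\tau$, whenever
$$g\le\lfloor q\kappa(R)/5\rfloor.$$
Nonempty subsets of usable sets are usable, and at most $2g$ rows are needed. We can therefore search for a sufficiently large usable set in time $R^{2g+O(1)}$.

**The reduction.** Let $\lambda$ be the constant in ETH, and put $\ell=\lceil8/\lambda\rceil$. Take a 3-CNF formula with $\nu$ variables and $M=O(\nu^3)$ clauses, where $\nu$ is sufficiently large in terms of $\tau$ and $\delta$.

For $b=1,2,\dots$, put $R=2^b$, $D=R^\ell$ and $g=\lceil\nu/(\ell b)\rceil$. Stop at the first $b$ for which $R\ge R_0$ and the search succeeds. Pack the Boolean variables into $g$ groups of at most $\ell b$ each. Each group becomes a CSP variable and each clause becomes a constraint. Encode this CSP by Lemma 4 or Lemma 5.

**Running time.** Assume $c\le1/30$. Then $\lfloor q\kappa(R)/5\rfloor\ge1$ for large $R$, so the process stops. Success implies $\nu\le\ell bqR$. Hence $R$ grows with $\nu$, and for large $\nu$ we have $\nu\le R^3$, $R/2\ge R_0$ and $\tau\kappa(R/2)\ge1/c$.

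The search failed for $b-1$, so
$$\nu>\ell(b-1)\big\lfloor q\kappa(R/2)/5\big\rfloor\ge\frac{b\,\tau\kappa(R/2)}{60}\ge\frac b{60c}.\tag{5}$$

There is a constant $a$, depending only on $\delta$ and $\lambda$, such that $N\le R^a$ and the whole reduction takes time at most $2^{\lambda\nu/4}R^a$. Choose $c$ so small that also $ac\le1/2$ and $60ac\le\lambda/2$. By (5), the reduction takes time at most $2^{3\lambda\nu/4}$.

Moreover, $N^c\le\sqrt R\le R/2$. By (5), an algorithm with the running time in the theorem would finish in time
$$O\big(2^{\,ac\,b\,\tau\kappa(R/2)}\big)\le O\big(2^{\lambda\nu/2}\big).$$
This contradicts ETH. ∎

**Corollary 2.** *For a naive agent with hyperbolic discounting, $\varepsilon$-$T$-path-Editing is strongly NP-hard on simple graphs of treewidth 2.*

*Proof.* View a 3-CNF formula with $\nu$ variables as a CSP with $D=2$. By Lemma 3(d), the set $\{4,\dots,\nu+3\}$ is usable for some $R=O(\nu^4)$. Apply Lemma 4 with $q=1$. ∎

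Belova et al. (2026) asked whether their problem can be solved in time $f(\mathrm{tw})\cdot m^{g(p)}$, where $p$ is the largest number of arcs on an $s$–$t$ path.

**Corollary 3.** *In the Kleinberg–Oren model with $\beta=1/2$, $T$-path-Editing is $\mathsf W[1]$-hard parameterized by treewidth, even for $p\le9$ and polynomially bounded costs. Hence no such algorithm exists unless $\mathsf{FPT}=\mathsf W[1]$.*

*Proof.* The existence of a clique of size $q$ is a CSP with $q$ variables. Apply Lemma 4 with $\delta=(1,\frac12,\frac12,\dots)$, $R=5$ and $I=\{4\}$. The encoding is valid under every tie-breaking rule. ∎

## 5 Conclusion

Treewidth limits the number of vertices through which the parts of a project interact. The discount function determines how much information each of these vertices carries: its numerical rank for a sophisticated agent, and its numerical index for a naive one. With a tolerance $\varepsilon$ and under ETH, the product of the two quantities is the right exponent of $N$, up to a constant factor and a polynomial change of precision. For hyperbolic discounting, the agent's awareness of his bias makes the difference between quasi-polynomial time and NP-hardness.

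Our reductions use graphs in which a vertex can be reached after different numbers of steps. We leave open the complexity on layered graphs, where this cannot happen. We also leave open the classification for $\varepsilon=0$ with polynomially bounded costs, in the case where $\kappa$ is bounded but $\delta$ is not eventually constant.
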